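\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb E}\newcommand{\RR}{\mathbb R}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}\newcommand{\cX}{\mathcal X}
\newcommand{\sd}{\mathrm{sd}}\newcommand{\inn}{\mathrm{in}}\newcommand{\out}{\mathrm{out}}
\newcommand{\NN}{\mathrm{NN}}\newcommand{\one}{\mathbf 1}\newcommand{\Rad}{\mathfrak R}
\newcommand{\eopt}{\varepsilon_{\rm opt}}

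\title{\bf Generative Adversarial Networks Attain the Minimax Rate for H\"older Densities on Unknown Convex Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Liao, Zha and Zhao proved that Generative Adversarial Networks (GANs) learn an $\alpha$-H\"older density on a convex subset of $\RR^d$ at the rate $n^{-\beta/(2\beta+d)}\log^2 n$ in the $\beta$-H\"older integral probability metric. We show that the minimax rate of this problem, with the support unknown, is
\[
n^{-\frac{\alpha+\beta}{2\alpha+d}}+n^{-\frac{\beta+2}{d+1}}+n^{-\frac12}
\]
for every $\beta\ge1$ other than $d/2$. At $\beta=d/2$ our bounds differ by a factor $\log n$. The rate is attained, for all $\beta$ at once, by a GAN that is trained on the unsmoothed sample and uses structured ReLU networks with $o(n)$ parameters. The density need not be bounded below and the boundary need not be smooth. The result also holds for overlapping mixtures of such distributions, and a stopping rule based on the training loss adapts to $\alpha$ at no cost in the rate.
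\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN, \cite{goodfellow}) learns to sample from a distribution by training a generator against a discriminator. Given independent samples $x_1,\dots,x_n$ from $\mu$ and a latent distribution $\rho$, it solves
\begin{equation}\label{eq:gan}
\min_{g\in\cG_{\NN}}\cL(g),\qquad \cL(g)=\sup_{f\in\cF_{\NN}}\ \EE_{z\sim\rho}[f(g(z))]-\frac1n\sum_{i=1}^nf(x_i),
\end{equation}
over two classes of networks. A solution $\hat g$ yields the estimate $\hat g_\sharp\rho$, the law of $\hat g(z)$. We measure its error by the Integral Probability Metric (IPM) $d_{\cH^\beta}$ of the $\beta$-H\"older ball. For $\beta=1$ this is equivalent to the Wasserstein distance $W_1$.

Chen, Liao, Zha and Zhao \cite{chen} studied \eqref{eq:gan} when $\mu$ has a compact convex support, on which its density is $\alpha$-H\"older and bounded below. Their ReLU architectures do not depend on the support, and their main theorem reads
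\begin{equation}\label{eq:old}
\EE\,d_{\cH^\beta}(\hat g_\sharp\rho,\mu)=\tilde O\big(n^{-\frac{\beta}{2\beta+d}}\log^2n\big),\qquad\beta\ge1.
\end{equation}
They asked whether GANs can exploit $\alpha$ and reach the minimax rate. Huang et al.\ \cite{huang} improved \eqref{eq:old} to $n^{-\beta/d}$ for $\beta<d/2$, which still ignores $\alpha$. On a known cube the minimax exponent is $\frac{\alpha+\beta}{2\alpha+d}\wedge\frac12$ \cite{liang,singh,uppal}. St\'ephanovitch, Aamari and Levrard \cite{sal} reached this exponent with GANs, up to logarithms, for smooth images of a torus. These faster rates do not cover a density that jumps at an unknown convex boundary. Three questions remain.
\begin{itemize}
\item {\it (Q1)}. What is the minimax rate under the assumptions of \cite{chen}?
\item {\it (Q2)}. Can a ReLU GAN attain it without smoothing the data?
\item {\it (Q3)}. Can this be done when $\alpha$ is unknown?
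\end{itemize}

\subsection{Main results}

\noindent{\bf Results on the minimax rate}. The answer to {\it (Q1)}, for $\beta\ne d/2$, is
\begin{equation}\label{eq:rate}
R_n=n^{-\frac{\alpha+\beta}{2\alpha+d}}+n^{-\frac{\beta+2}{d+1}}+n^{-\frac12}.
\end{equation}
The middle term is the cost of the unknown boundary, and it is present even for uniform distributions (Theorem~\ref{thm:lower}). It dominates when $\alpha(d-2\beta-3)>2d-\beta$. In that range no estimator achieves the rate of the known cube.

\smallskip\noindent{\bf Results on GANs}. Theorem~\ref{thm:main} answers {\it (Q2)}. We construct classes $\cG_{\NN}$ and $\cF_{\NN}$, independent of the data and of $\beta$, for which the risk of \eqref{eq:gan} is $O(R_n)$, with one extra factor $\log n$ if $\beta=d/2$. This improves on \cite{chen} and \cite{huang} by a power of $n$ for every $\alpha>0$ and $1\le\beta<d/2$. For example, take $W_1$ and $d=\alpha=10$. The exponents in \cite{chen} and \cite{huang} are $1/12$ and $1/10$, whereas ours is $3/11$ and is optimal. The theorem allows vanishing densities and mixtures with overlapping convex supports, so jumps may also occur inside the support of $\mu$.

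The main idea is to let the discriminator look at thin shells. At scale $h$, a convex boundary meets $O(h^{-(d-1)})$ grid cells. It can also be located within a shell of thickness $h^2$ using $O(h^{-(d-1)})$ bits. Test functions confined to such shells therefore have sampling noise of order $\sqrt{h^2h^{-(d-1)}/n}$, uniformly over the shell. Multiplying by $h^\beta$ and taking $h=n^{-1/(d+1)}$ gives the middle term of \eqref{eq:rate}. To use this idea we take structured subclasses of the sparse ReLU architectures in \cite{chen}. We make no claim about the unrestricted classes.

\smallskip\noindent{\bf Results on adaptation}. For {\it (Q3)}, we enlarge the generator until its training loss falls below a multiple of $n^{-1/2}$. This rule has the same risk bound without knowledge of $\alpha$ (Theorem~\ref{thm:adapt}).

\smallskip\noindent{\bf Roadmap}: Section~\ref{sec:pre} collects the tools. Sections~\ref{sec:main} and~\ref{sec:adapt} state the results, and Section~\ref{sec:related} relates them to earlier work. Sections~\ref{sec:proof} and~\ref{sec:proofadapt} contain the proofs. Section~\ref{sec:end} concludes, and the appendices prove two approximation lemmas.

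\smallskip\noindent{\bf Notations}: Let $\Omega=[0,1]^d$, $t_+=\max\{t,0\}$ and $[t]_a^b=\min\{\max\{t,a\},b\}$. The empirical measure is $\hat\mu_n$, and $\|\cdot\|_\infty$ is the supremum norm. For a signed measure $u$ on $\Omega$, write $u(f)=\int f\,du$, $\|u\|_{\cF}=\sup_{f\in\cF}|u(f)|$ and $\|u\|=|u|(\Omega)$. Constants denoted by $c$, or hidden in $\lesssim$ and $O(\cdot)$, depend only on the parameters $d,K,C,r$ introduced below. In bounds on $d_{\cH^\beta}$ they may also depend on $\alpha$ and $\beta$. The sample size exceeds a threshold depending on $d,K,C,r,\alpha$, and estimators are taken to be measurable.

\section{Preliminary}\label{sec:pre}

\subsection{H\"older density and IPM}

A convex body is a compact convex set with nonempty interior. Let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$. On a convex body $\cX$, set
\[
\|f\|_{\cH^\alpha(\cX)}=\sum_{|s|\le\lfloor\alpha\rfloor}\sup_{x}|\partial^sf(x)|+\sum_{|s|=\lfloor\alpha\rfloor}\sup_{x\ne y}\frac{|\partial^sf(x)-\partial^sf(y)|}{\|x-y\|_2^{\alpha-\lfloor\alpha\rfloor}},
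\]
where derivatives are extended to the boundary by continuity. Define $d_{\cH^\beta}(\nu,\mu)$ as the supremum of $(\nu-\mu)(f)$ over $\|f\|_{\cH^\beta(\Omega)}\le1$. For distributions on $\Omega$ and $\beta\ge1$, we have $d_{\cH^\beta}\lesssim W_1\lesssim d_{\cH^1}$.

\subsection{Convex geometry}

Let $B$ be the Euclidean unit ball and $d_H$ the Hausdorff distance. The signed distance to the boundary of a convex body $X$, negative inside, is
\[
\sd_X(x)=\max_{\|w\|_2=1}\Big\{\langle w,x\rangle-\max_{y\in X}\langle w,y\rangle\Big\}.
\]
This formula shows that $\sd_X$ is $1$-Lipschitz, that $|\sd_X-\sd_Y|\le d_H(X,Y)$, and that $\sd_{X+tB}=\sd_X-t$. For $X\subset[-5,6]^d$ and $t>0$,
\begin{equation}\label{eq:shell}
\operatorname{vol}\{x\in\Omega:|\sd_X(x)|\le t\}\lesssim t.
\end{equation}
This is trivial for $t>1$. For $t\le1$ it follows from the coarea formula, since convex subsets of a fixed cube have bounded surface area.

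Put $\bar d=\max\{d,4\}$. We use two classical facts, both trivial for $d=1$. For $0<t\le1$, the convex bodies in $[-4,5]^d$ have a $t$-net in $d_H$ of log-cardinality $O(t^{-(\bar d-1)/2})$ \cite{bronshtein}. Each of these bodies lies within distance $t$ of a polytope that contains it and has $O(t^{-(\bar d-1)/2})$ facets \cite{dudley}. Applying both with $t=4^{-j}/2$ gives the following lemma.

\begin{lemma}\label{lem:net}
For each $j\ge0$ there is a finite set $\cD_j$ of polytopes, each with $O(2^{j(\bar d-1)})$ facets, such that $\log|\cD_j|\lesssim2^{j(\bar d-1)}$. Every convex body in $[-4,5]^d$ is within distance $4^{-j}$ of a member of $\cD_j$, and every member of $\cD_j$ is within distance $4^{-j}$ of such a body.
\end{lemma}

\subsection{Network architecture and local polynomial approximation}

Let $\NN(L,S)$ denote the feedforward ReLU networks with at most $L$ layers, at most $S$ neurons and nonzero parameters, and all parameters in $[-4,4]$.

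Fix an integer $r\ge d$. For $l\in\{0,\dots,2^j\}^d$ and multi-indices $|s|<r$, let
\[
\phi_{j,l}(x)=\prod_{i=1}^d(1-|2^jx_i-l_i|)_+,\qquad\psi_{j,l,s}(x)=\phi_{j,l}(x)\,(2^jx-l)^s.
\]
Let $\cV_j(M)$ consist of the sums $\sum_{l,s}c_{l,s}\psi_{j,l,s}$ with all $|c_{l,s}|\le M$. There are $O(2^{jd})$ terms. On $\Omega$ we have $\sum_l\phi_{j,l}=1$ and $\sum_{l,s}|\psi_{j,l,s}|\lesssim1$. The next lemma is standard, and we prove it in Appendix~\ref{app:poly}.

\begin{lemma}\label{lem:poly}
Let $0<\alpha,\beta\le r$.
\begin{itemize}
\item[(a)] If $\cX\subset\Omega$ is a convex body and $\|p\|_{\cH^\alpha(\cX)}\le C$, then for each $j$ some $v\in\cV_j(c)$ satisfies $p-c2^{-j\alpha}\le v\le p$ on $\cX$.
\item[(b)] If $\|f\|_{\cH^\beta(\Omega)}\le1$, then $f=\sum_{j\ge0}f_j$ uniformly on $\Omega$, with $f_j\in\cV_j(c2^{-j\beta})$.
\item[(c)] If $i\le j$, then $\cV_i(M)\subset\cV_j(cM)$.
\end{itemize}
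\end{lemma}

\section{Distribution estimation in Euclidean space}\label{sec:main}

\begin{assumption}\label{as:data}
For some $\alpha\in(0,r]$, the distribution $\mu$ has density $\sum_{k=1}^Kp_k\one_{\cX_k}$. Here each $\cX_k\subset\Omega$ is a convex body, $p_k\ge0$, and $\|p_k\|_{\cH^\alpha(\cX_k)}\le C$.
\end{assumption}

\begin{assumption}\label{as:latent}
The latent distribution $\rho$ is uniform on $[0,1]^d$.
\end{assumption}

After rescaling, the data model of \cite{chen} is the case $K=1$ with $p_1$ bounded below. The density of $\mu$ is at most $\bar C=KC$. Define the resolution levels
\[
J=\max\{j:2^{j(\bar d+1)}\le n\},\qquad I_\alpha=\max\{j:2^{j(2\alpha+d)}\le n\}\quad(0\le\alpha\le r).
\]
Throughout, $I$ is an integer with $I_r\le I\le I_0$, and
\[
\delta=4^{-J},\qquad\epsilon_I=\sqrt{2^{Id}/n},\qquad N_I=2^{Id}+2^{J(\bar d-1)}.
\]
Note that $2^{-I\alpha}\lesssim\epsilon_I$ when $I=I_\alpha$.

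\smallskip\noindent{\bf Generator}. Fix a sufficiently large constant $c_0=c_0(d,K,C,r)$. A parameter $\theta$ consists of:
\begin{itemize}
\item functions $v_1,\dots,v_K\in\cV_I(n)$;
\item full-dimensional polytopes $P_1,\dots,P_K\subset[-1,2]^d$, each with at most $c_0N_I$ facets;
\item nonnegative measures $e_1,e_2$, each supported on at most $c_0N_I$ points of $\Omega$, with $\|e_1\|\le c_0\epsilon_I$ and $\|e_2\|\le c_0\delta$. The atoms of $e_2$ lie in $Z=\bigcup_k\{|\sd_{P_k}|\le\delta\}$.
\end{itemize}
With $\Pi(t)=[t]_0^{\bar C}$, the parameter defines
\[
G_k=[-2\,\sd_{P_k}/\delta-1]_0^1,\qquad a_\theta=\Pi\Big(\sum_{k=1}^Kv_kG_k\Big),\qquad\nu_\theta=a_\theta\,dx+e_1+e_2\quad\text{on }\Omega.
\]
Let $\Theta_I$ be the set of parameters with $\nu_\theta(\Omega)=1$ and $\int a_\theta\ge1/2$. It is nonempty, since $P_1=[-1,2]^d$ and $v_1=1$ give the uniform law. The generator network will draw from $\nu_\theta$ by rejection sampling. The atoms have vanishing total mass. Their role is to cancel the bias of the polynomial and polytope approximations.

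\smallskip\noindent{\bf Discriminator}. For $D\in\cD_j$, define two cutoffs,
\[
\inn_D=[-4^j\sd_D-5]_0^1,\qquad\out_D=[1+4^j\sd_D]_0^1.
\]
Their sum lies in $[0,1]$, and it equals $1$ wherever $|\sd_D|\ge6\cdot4^{-j}$. Let $\cC_j$ be the set of all cutoffs of level $j$. The \emph{shell tests} and the \emph{sign tests} are
\begin{align*}
\cT_j&=\Big\{\chi v:\ v\in\cV_j(1),\ \ \chi=1-\prod_{k=1}^{2K}(\inn_{D_k}+\out_{D_k}),\ \ D_k\in\cD_j\Big\},\\
\cS_{I,j}&=\Big\{[v]_{-1}^1\prod_{k=1}^{2K}\eta_k:\ v\in\cV_I(n^3),\ \ \eta_k\in\cC_j\Big\}.
\end{align*}
If the support of $\psi_{j,l,s}$ meets $\{\chi>0\}$, it lies within $c2^{-j}$ of some $\partial D_k$. Hence, by \eqref{eq:shell},
\begin{equation}\label{eq:active}
\text{for fixed $\chi$, the product $\chi v$ depends on only $O(2^{j(d-1)})$ coefficients of $v$.}
\end{equation}
We divide each family by its noise level. With $w_{I,j}=2^{Id/2}+2^{j(\bar d-3)/2}$, set
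\[
\cF_I=\bigcup_{j=0}^I2^{-jd/2}\,\cV_j(1)\ \cup\ \bigcup_{j=0}^Jw_{I,j}^{-1}(\cT_j\cup\cS_{I,j}),\qquad\cF_I^+=\bigcup_{i=I}^{I_0}\cF_i.
\]
These classes are symmetric, and their members are $O(1)$-bounded and $O(n^4)$-Lipschitz. The larger class $\cF_I^+$ is needed only for adaptation.

\begin{lemma}[Network realization]\label{lem:nn}
Let Assumption~\ref{as:latent} hold. There are $L=O(\log^2n)$ and $S=O(N_I\log^2n)$ with the following properties. For every $\theta\in\Theta_I$, some $g_\theta\in\NN(L,S)$ with values in $\Omega$ satisfies $W_1((g_\theta)_\sharp\rho,\nu_\theta)\le n^{-5}$. For every $f\in\cF_I$, some $\tilde f\in\NN(L,S)$ satisfies $|\tilde f-f|\le1/n$ on $\Omega$.
\end{lemma}

Appendix~\ref{app:nn} constructs these networks. In \eqref{eq:gan} we use
\[
\cG_{\NN}=\{g_\theta:\theta\in\Theta_I\},\qquad\cF_{\NN}=\{\pm\tilde f:f\in\cF_I\}.
\]
By Lemma~\ref{lem:nn} and the Lipschitz bound, uniformly over $\theta$ and the sample,
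\begin{equation}\label{eq:loss}
\cL(g_\theta)=\|\nu_\theta-\hat\mu_n\|_{\cF_I}+O(1/n).
\end{equation}

Our first result says that the generator matches $\mu$, and small perturbations of $\mu$, down to the noise level.

\begin{theorem}[Distribution approximation]\label{thm:approx}
Let Assumption~\ref{as:data} hold and $I=I_\alpha$. For every $\pi\in[0,\epsilon_I]$ and every distribution $\xi$ on $\Omega$, there is $\theta\in\Theta_I$ with
\[
\|\nu_\theta-(1-\pi)\mu-\pi\xi\|_{\cF_I^+}\lesssim n^{-1/2}.
\]
\end{theorem}

Let $\bar R_n=R_n$ if $\beta\ne d/2$, and $\bar R_n=R_n\log n$ if $\beta=d/2$.

\begin{theorem}[Statistical estimation]\label{thm:main}
Let Assumptions~\ref{as:data} and~\ref{as:latent} hold and take $I=I_\alpha$. Suppose $\hat g\in\cG_{\NN}$ satisfies $\cL(\hat g)\le\inf_{\cG_{\NN}}\cL+\eopt$, where $\EE\,\eopt\lesssim n^{-1/2}$. Then, for every $\beta\ge1$,
\[
\EE\,d_{\cH^\beta}(\hat g_\sharp\rho,\mu)\lesssim\bar R_n.
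\]
Both networks have depth $O(\log^2n)$ and $O\big((n^{\frac d{2\alpha+d}}+n^{\frac{\bar d-1}{\bar d+1}})\log^2n\big)$ parameters.
\end{theorem}

Finitely many generated samples suffice for training.

\begin{corollary}\label{cor:m}
In $\cL$, replace the expectation over $\rho$ by an average over $m\ge n^2$ independent latent samples. The bound of Theorem~\ref{thm:main} holds for any $\hat g$ that minimizes this loss to within $n^{-1/2}$.
\end{corollary}

The rate cannot be improved, even in the smaller model of \cite{chen}.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $C>1>\tau>0$. Let $\cP$ be the set of distributions that satisfy Assumption~\ref{as:data} with $K=1$ and $p_1\ge\tau$ on $\cX_1$. For every $\beta\ge1$ and every estimator $\tilde\mu$ based on $n$ samples,
\[
\sup_{\mu\in\cP}\EE\,d_{\cH^\beta}(\tilde\mu,\mu)\gtrsim R_n.
\]
\end{theorem}

\section{Distribution estimation with unknown smoothness}\label{sec:adapt}

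The construction depends on $\alpha$ only through $I$, which can be chosen from the data. For $I=I_r,\dots,I_0$, let $\cL_I^+$ be the loss \eqref{eq:gan} with discriminators $\{\pm\tilde f:f\in\cF_I^+\}$. These have $O(n\log^2n)$ parameters. Let $\hat g_I$ minimize $\cL_I^+$ over $\{g_\theta:\theta\in\Theta_I\}$ to within $n^{-1/2}$, and set
\[
\hat I=\min\{I:\cL_I^+(\hat g_I)\le\lambda n^{-1/2}\}.
\]
If no level qualifies, put $\hat I=I_0$.

\begin{theorem}[Adaptive estimation]\label{thm:adapt}
There is $\lambda=\lambda(d,K,C,r)$ such that, under Assumptions~\ref{as:data} and~\ref{as:latent}, for every $\alpha\in(0,r]$ and $\beta\ge1$,
\[
\EE\,d_{\cH^\beta}\big((\hat g_{\hat I})_\sharp\rho,\mu\big)\lesssim\bar R_n.
\]
\end{theorem}

The threshold needs no logarithm, although $\sqrt n\,\|\hat\mu_n-\mu\|_{\cF_I^+}$ has fluctuations of constant order. These fluctuations come from the coarse scales, and Lemma~\ref{lem:absorb} shows that the generator can absorb them.

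\section{Related work}\label{sec:related}

\noindent$\bullet$ {\bf Statistical properties of GANs}. Table~\ref{tab} lists the closest results.

\begin{table}[h]
\centering\small
\caption{Rates in $d_{\cH^\beta}$ for $1\le\beta<d/2$. The bound of \cite{sal} is stated for $\beta\le\alpha+1$.}\label{tab}
\medskip
\begin{tabular}{l|l|l|l}
\hline
&Distribution&Data in the loss&Rate\\\hline
\cite{chen}&H\"older density, convex support&empirical&$n^{-\frac\beta{2\beta+d}}\log^2n$\\
\cite{huang}&Arbitrary on the cube&empirical&$n^{-\beta/d}$\\
\cite{liang,huang}&Smooth density on a known cube&smoothed&$n^{-\frac{\alpha+\beta}{2\alpha+d}}$\\
\cite{sal}&$\cH^{\alpha+1}$ image of a torus&empirical&$n^{-\frac{\alpha+\beta}{2\alpha+d}}\operatorname{polylog}n$\\
This paper&H\"older densities, convex supports&empirical&$n^{-\frac{\alpha+\beta}{2\alpha+d}}+n^{-\frac{\beta+2}{d+1}}$\\\hline
\end{tabular}
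\end{table}

\noindent$\star$ {\it Minimax optimal GANs}. The nearest work is \cite{sal}, which also uses structured network classes. It shows that a small discriminator class can replace smoothing of the data, and that an inequality between IPMs can make one GAN optimal for many losses. We follow both ideas. Our inequality, Lemma~\ref{lem:power}, concerns densities with jumps and rests on the shell tests. The sign tests are continuous versions of the sets in Yatracos' minimum distance estimator \cite{yatracos}.

\smallskip\noindent$\star$ {\it Density estimation under IPMs}. Multiscale expansions give minimax rates on known domains \cite{liang,singh,uppal,nwb}. Tang and Yang \cite{tang} treat unknown smooth submanifolds without boundary. Their rate also has a support term, which comes from displacements normal to the manifold.

\smallskip\noindent$\bullet$ {\bf Estimation of convex sets}. A convex support can be estimated in symmetric difference at the rate $n^{-2/(d+1)}$; see the survey \cite{brunel}. Its volume can be estimated faster by correcting the bias of the convex hull \cite{baldin}. Our lower bound uses the boundary perturbations customary in this literature. Chaining over convex sets with Bernstein's inequality appears in \cite{kur}, and we use it at every intermediate scale.

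\smallskip\noindent$\bullet$ {\bf Distribution approximation and model selection}. Our networks use the multiplication of Yarotsky \cite{yarotsky} and the space-filling tent maps of Bailey and Telgarsky \cite{bailey}. The atoms in Theorem~\ref{thm:approx} are found by Maurey's sampling argument \cite{pisier}. The stopping rule is a discrepancy principle in the spirit of Lepski's method \cite{lepski}.

\section{Proof of statistical theory in Euclidean space}\label{sec:proof}

One sampling bound controls both the approximation error and the statistical error. We state it here and prove it in Section~\ref{sec:proofmain}. Let $\cB=\bigcup_{j\le I_0}2^{-jd/2}\cV_j(1)$. By definition,
\begin{equation}\label{eq:small}
\|f\|_\infty\lesssim2^{-Id/2}\qquad\text{for }f\in\cF_I^+\setminus\cB.
\end{equation}

\begin{lemma}\label{lem:sample}
Let $\zeta$ be a nonnegative measure on $\Omega$ of mass $\kappa\in(0,1]$. Draw $Y_1,\dots,Y_M$ independently from $\zeta/\kappa$, and put $\Delta=\frac\kappa M\sum_{i=1}^M\delta_{Y_i}-\zeta$.
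\begin{itemize}
\item[(a)] We have $\EE\|\Delta\|_{\cB}\lesssim\kappa/\sqrt M$.
\item[(b)] If $\zeta$ has a density bounded by $\bar C$ and $M\ge n\kappa$, then $\EE\|\Delta\|_{\cF_I^+}\lesssim n^{-1/2}$.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:approx}}

Put $q_k=(1-\pi)p_k$ and $q=\sum_kq_k\one_{\cX_k}$. Lemma~\ref{lem:poly}(a) gives $v_k\in\cV_I(c)\subset\cV_I(n)$ with $q_k-c\epsilon_I\le v_k\le q_k$ on $\cX_k$. Choose polytopes $P_k$ with $O(2^{J(\bar d-1)})$ facets and $d_H(P_k,\cX_k)\le\delta/2$.

Then $G_k$ vanishes outside $\cX_k$, and $G_k=\one_{\cX_k}$ outside $Z$. Since $q_k\ge0$, we get $v_kG_k\le q_k\one_{\cX_k}$. So $a=\Pi(\sum_kv_kG_k)$ satisfies $0\le a\le q$ everywhere, and $q-a\lesssim\epsilon_I$ outside $Z$. Write
\[
(1-\pi)\mu+\pi\xi=a\,dx+\zeta_1+\zeta_2,\qquad\zeta_1=(q-a)\one_{Z^c}\,dx+\pi\xi,\qquad\zeta_2=(q-a)\one_Z\,dx.
\]
Both remainders are nonnegative. We have $\|\zeta_1\|\lesssim\epsilon_I$, and $\|\zeta_2\|\lesssim\delta$ by \eqref{eq:shell}. In particular, $\int a\ge1/2$ for large $n$.

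Sample as in Lemma~\ref{lem:sample} to replace $\zeta_1$ by a measure $e_1$ with $2^{Id}$ atoms, and $\zeta_2$ by a measure $e_2$ with $\lceil n\|\zeta_2\|\rceil\lesssim2^{J(\bar d-1)}$ atoms. A zero remainder is left unchanged. Masses are preserved, and none of the constants above depends on $c_0$. So for large $c_0$ we obtain a random $\theta\in\Theta_I$.

Lemma~\ref{lem:sample}(a) on $\cB$, and \eqref{eq:small} on the other tests, give
\[
\EE\|e_1-\zeta_1\|_{\cF_I^+}\lesssim\epsilon_I2^{-Id/2}=n^{-1/2}.
\]
Lemma~\ref{lem:sample}(b) gives $\EE\|e_2-\zeta_2\|_{\cF_I^+}\lesssim n^{-1/2}$. Hence some realization of $\theta$ satisfies the claim.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

The key step is a deterministic bound on the H\"older IPM in terms of the discriminator.

\begin{lemma}\label{lem:power}
Let Assumption~\ref{as:data} hold, $I=I_\alpha$, and $\theta\in\Theta_i$ for some $I_r\le i\le I$. For every $\beta\ge1$,
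\[
d_{\cH^\beta}(\nu_\theta,\mu)\lesssim\Gamma\bar R_n,\qquad\text{where }\ \Gamma=1+\sqrt n\,\|\nu_\theta-\mu\|_{\cF_I}.
\]
\end{lemma}

Write $\hat g=g_{\hat\theta}$. Define the approximation error $\cE_1=\inf_{\theta\in\Theta_I}\|\nu_\theta-\mu\|_{\cF_I}$ and the statistical error $\cE_2=\|\hat\mu_n-\mu\|_{\cF_I}$. By \eqref{eq:loss} and the triangle inequality,
\[
\|\nu_{\hat\theta}-\mu\|_{\cF_I}\le\cE_1+2\cE_2+\eopt+c/n.
\]
Lemmas~\ref{lem:nn} and~\ref{lem:power} then give the oracle inequality
\[
d_{\cH^\beta}(\hat g_\sharp\rho,\mu)\lesssim\bar R_n\big(1+\sqrt n\,(\cE_1+\cE_2+\eopt)\big).
\]
Theorem~\ref{thm:approx} with $\pi=0$ gives $\cE_1\lesssim n^{-1/2}$. Lemma~\ref{lem:sample}(b) with $\zeta=\mu$ and $M=n$ gives $\EE\,\cE_2\lesssim n^{-1/2}$. Theorem~\ref{thm:main} follows by taking expectations. It remains to prove the two lemmas.

\medskip\noindent$\bullet$ {\bf Bounding statistical error}.

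\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Consider classes $\cA_l$ bounded by a common constant, and weights $w_l$ with $\sum_l1/w_l\lesssim1$. Changing one $Y_i$ changes $\|\Delta\|_{\cA_l}$ by $O(\kappa/M)$. By the Efron--Stein inequality, its standard deviation is $O(\kappa/\sqrt M)$. Bounding the largest weighted deviation by the sum of all of them, we get
\begin{equation}\label{eq:union}
\EE\max_l\frac{\|\Delta\|_{\cA_l}}{w_l}\le\max_l\frac{\EE\|\Delta\|_{\cA_l}}{w_l}+\frac{c\kappa}{\sqrt M}.
\end{equation}

(a) By the Cauchy--Schwarz inequality and $\sum_{l,s}\psi_{j,l,s}^2\lesssim1$,
\[
\EE\|\Delta\|_{\cV_j(1)}=\sum_{l,s}\EE|\Delta(\psi_{j,l,s})|\le\frac\kappa{\sqrt M}\sum_{l,s}\big(\EE\,\psi_{j,l,s}^2(Y_1)\big)^{1/2}\lesssim\frac{\kappa\,2^{jd/2}}{\sqrt M}.
\]
Now apply \eqref{eq:union} with the weights $2^{jd/2}$.

(b) Here $\kappa/\sqrt M\le n^{-1/2}$. Also $\sum_{i\ge I}\sum_{j\le J}w_{i,j}^{-1}\lesssim(J+1)2^{-I_rd/2}\lesssim1$. By (a), \eqref{eq:union} and symmetrization, it suffices to prove that for $I\le i\le I_0$ and $j\le J$,
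\begin{equation}\label{eq:goal}
\Rad(\cT_j)+\Rad(\cS_{i,j})\lesssim\frac{w_{i,j}}{\sqrt n},\qquad\text{where }\ \Rad(\cA)=\EE\sup_{f\in\cA}\Big|\frac\kappa M\sum_{t=1}^M\sigma_tf(Y_t)\Big|
\end{equation}
and the $\sigma_t$ are independent uniform signs.

Put $H=2^{j(\bar d-1)}$. Call a finite class $\cA$ \emph{$j$-thin} if $\log(2|\cA|)\lesssim H$ and each member is $O(1)$-bounded and vanishes outside a set of volume $O(4^{-j})$. For such a member, the summands in \eqref{eq:goal} are $O(1/n)$-bounded. Their total variance is $\frac\kappa M\zeta(f^2)\lesssim4^{-j}/n$. Bernstein's maximal inequality \cite[Lemmas 2.2.9--2.2.10]{vw} yields
\begin{equation}\label{eq:thin}
\Rad(\cA)\lesssim\sqrt{\frac{4^{-j}H}n}+\frac Hn\lesssim\frac{2^{j(\bar d-3)/2}}{\sqrt n}.
\end{equation}
The last step uses $H/n\le4^{-j}$, which holds because $j\le J$.

{\it Shell tests.} There are $e^{O(H)}$ choices of $\chi$, and each is supported on a set of volume $O(4^{-j})$. By \eqref{eq:active}, restricting the coefficients of $v$ to $\pm1$ gives a $j$-thin class. Its convex hull contains $\cT_j$, so \eqref{eq:thin} bounds $\Rad(\cT_j)$.

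{\it Cutoffs.} The class $\cC_0$ is $0$-thin. For $j\ge1$ and $D\in\cD_j$, Lemma~\ref{lem:net} provides $D'\in\cD_{j-1}$ with $d_H(D,D')\le5\cdot4^{-j}$. The differences $\inn_D-\inn_{D'}$ and $\out_D-\out_{D'}$ vanish wherever $|\sd_D|\ge29\cdot4^{-j}$. So they form a $j$-thin class, and
\[
\Rad(\cC_j)\le\Rad(\cC_{j-1})+c\,2^{j(\bar d-3)/2}/\sqrt n.
\]
Since $\bar d\ge4$, these increments grow geometrically. Thus $\Rad(\cC_j)\lesssim2^{j(\bar d-3)/2}/\sqrt n$.

{\it Sign tests.} The functions $[v]_{-1}^1$ with $v\in\cV_i(n^3)$ are a fixed monotone transform of members of a linear space of dimension $O(2^{id})$. They therefore form a VC-subgraph class of index $O(2^{id})$. Its $t$-entropy in $L_2$ of any distribution is $O(2^{id}\log(2/t))$ \cite[Lemmas 2.6.15, 2.6.18 and Theorem 2.6.7]{vw}. By the entropy integral, its complexity $\Rad$ is $O(2^{id/2}/\sqrt n)$.

For classes with values in $[-1,1]$, the class of products satisfies $\Rad(\cA\cA')\le4\Rad(\cA)+4\Rad(\cA')$. This follows from $ab=(a+b)^2/4-(a-b)^2/4$ and the contraction inequality \cite[Theorem 4.12]{lt}, since $t^2/4$ is $1$-Lipschitz on $[-2,2]$. Applying this $2K$ times proves \eqref{eq:goal}.
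\end{proof}

\noindent$\bullet$ {\bf Bounding the H\"older IPM by the discriminator}.

\begin{proof}[Proof of Lemma~\ref{lem:power}]
{\it Step 1: structure of the error.} Let $u=\nu_\theta-\mu$. For $k\le K$, take $v_k$ and $X_k=P_k$ from $\theta$. Let $X_{K+k}=\cX_k$, and let $v_{K+k}$ be the level-$I$ approximation of $p_k$ from Lemma~\ref{lem:poly}(a). By Lemma~\ref{lem:poly}(c), all $2K$ functions belong to $\cV_I(cn)$. Since $G_k=\one_{P_k}$ outside $Z$, \eqref{eq:shell} gives
\begin{equation}\label{eq:structure}
u=\Big\{\Pi\Big(\sum_{k\le K}v_k\one_{X_k}\Big)-\Pi\Big(\sum_{k>K}v_k\one_{X_k}\Big)\Big\}dx+u_1+u_2,
\end{equation}
where $\|u_1\|\lesssim\epsilon_I$, $\|u_2\|\lesssim\delta$, and $u_2$ is concentrated on $Z$.

{\it Step 2: the error away from the shells.} Fix $j\le J$ and put $t=4^{-j}\ge\delta$. Choose $D_k\in\cD_j$ within distance $t$ of $X_k+3tB$. Then $2t\le\sd_{X_k}-\sd_{D_k}\le4t$, so
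\begin{equation}\label{eq:sep}
\inn_{D_k}>0\ \Longrightarrow\ \sd_{X_k}<-t,\qquad\quad\out_{D_k}>0\ \Longrightarrow\ \sd_{X_k}>t.
\end{equation}
For $A\subset\{1,\dots,2K\}$, let $\eta_A=\prod_{k\in A}\inn_{D_k}\prod_{k\notin A}\out_{D_k}$. Then $\sum_A\eta_A=1-\chi$, with $\chi$ as in the definition of $\cT_j$.

By \eqref{eq:sep}, the set $\{\eta_A>0\}$ misses $Z$, and its points lie in $X_k$ exactly when $k\in A$. On this set, \eqref{eq:structure} becomes
\[
u=(\Pi(v)-\Pi(v'))\,dx+u_1,\qquad v=\sum_{k\in A,\,k\le K}v_k,\qquad v'=\sum_{k\in A,\,k>K}v_k.
\]
The function $h=\eta_A\,[n(v-v')]_{-1}^1$ belongs to $\cS_{I,j}$. Because $\Pi$ is nondecreasing and $1$-Lipschitz,
\[
|\Pi(v)-\Pi(v')|\le(\Pi(v)-\Pi(v'))\,[n(v-v')]_{-1}^1+1/n.
\]
Therefore $\int\eta_A\,d|u|\le u(h)+1/n+2\|u_1\|\lesssim\Gamma w_{I,j}/\sqrt n$. Summing over $A$ gives
\begin{equation}\label{eq:off}
\int(1-\chi)\,d|u|\lesssim\Gamma w_{I,j}/\sqrt n.
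\end{equation}

{\it Step 3: the error at each scale.} Let $f\in\cV_j(1)$ with $j\le J$. Then $\chi f\in\cT_j$, and \eqref{eq:off} controls $u((1-\chi)f)$. So $|u(f)|\lesssim\Gamma w_{I,j}/\sqrt n$.

At $j=J$ we have $w_{I,J}/\sqrt n\le\epsilon_I+\delta$. Moreover $\int\chi\,d|u|\lesssim\epsilon_I+\delta$, by \eqref{eq:structure} and \eqref{eq:shell}. Together with \eqref{eq:off}, this gives $\|u\|\lesssim\Gamma(\epsilon_I+\delta)$. For $j\le I$ we use the first part of $\cF_I$ directly. Altogether,
\begin{equation}\label{eq:scales}
\|u\|_{\cV_j(1)}\lesssim\Gamma\cdot
\begin{cases}
2^{jd/2}n^{-1/2},&j\le I,\\
\epsilon_I+2^{j(\bar d-3)/2}n^{-1/2},&I<j\le J,\\
\epsilon_I+\delta,&j>\max\{I,J\}.
\end{cases}
\end{equation}

{\it Step 4: balancing the scales.} We may assume $\beta\le r$. Indeed, for larger $\beta$ we have $d_{\cH^\beta}\lesssim d_{\cH^r}$, and both rates are of order $n^{-1/2}$ because $r\ge d$. Lemma~\ref{lem:poly}(b) and \eqref{eq:scales} give
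\[
\frac{d_{\cH^\beta}(\nu_\theta,\mu)}\Gamma\lesssim2^{-I\beta}\epsilon_I+2^{-J\beta}\delta+\sum_{j\le I}\frac{2^{j(d/2-\beta)}}{\sqrt n}+\sum_{j\le J}\frac{2^{j((\bar d-3)/2-\beta)}}{\sqrt n}.
\]
The first term is of order $n^{-\frac{\alpha+\beta}{2\alpha+d}}$. The second is of order $n^{-\frac{\beta+2}{\bar d+1}}$. This is the middle term of $R_n$ if $d\ge4$, and it is at most $n^{-3/5}$ otherwise.

Each of the two sums is geometric unless its exponent is zero. In the geometric case it is $O(n^{-1/2}+2^{-I\beta}\epsilon_I+2^{-J\beta}\delta)$. A zero exponent gives $O(n^{-1/2}\log n)$. For the first sum this happens at $\beta=d/2$, where $\bar R_n$ includes the logarithm. For the second it requires $\bar d=2\beta+3\ge5$, so $\bar d=d$ and $\beta<d/2$. Then $\frac{\alpha+\beta}{2\alpha+d}<\frac12$, and the first term of $R_n$ absorbs $n^{-1/2}\log n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:m}}

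The compositions $f\circ g$, with $f\in\cF_{\NN}$ and $g\in\cG_{\NN}$, are bounded and belong to $\NN(cL,cS)$. By the covering number bound for sparse networks in \cite{chen}, they have a uniform $1/n$-net of log-cardinality $O(SL\log(nS))$. This is $O(N_I\log^5n)$, which is at most $n$ for large $n$. Hoeffding's maximal inequality shows that the expected supremum over $g$ of the absolute difference between the two losses is $O(1/n+\sqrt{n/m})=O(n^{-1/2})$. Hence $\hat g$ satisfies the hypothesis of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We use Assouad's argument. Suppose that $\mu_\omega\in\cP$, indexed by $\omega\in\{\pm1\}^Q$, and functions $\varphi_1,\dots,\varphi_Q$ satisfy the following conditions.
\begin{itemize}
\item[(i)] $\|A\sum_i\pm\varphi_i\|_{\cH^\beta(\Omega)}\le1$ for all choices of signs.
\item[(ii)] $\mu_\omega(\varphi_i)=m_i+\gamma\omega_i$, where $m_i$ and $\gamma>0$ do not depend on $\omega$.
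\item[(iii)] If $\omega$ and $\omega'$ differ in one coordinate, the total variation distance between $\mu_\omega^{\otimes n}$ and $\mu_{\omega'}^{\otimes n}$ is at most $1/2$.
\end{itemize}
Then $d_{\cH^\beta}(\tilde\mu,\mu_\omega)\ge A\sum_i|\tilde\mu(\varphi_i)-m_i-\gamma\omega_i|$. If $\omega$ and $\omega'$ differ only at $i$, the two expectations of the $i$-th summand add up to at least $2\gamma(1-1/2)$. Averaging over $\omega$ shows that the maximal risk is at least $AQ\gamma/2$.

For $k\in\{d-1,d\}$, fix a nonzero $\varphi\in C_c^\infty((0,1)^k)$ with $\int\varphi=0$. For an integer $1/b$, let $\varphi_i$ be its $Q=b^{-k}$ copies, dilated and translated to the grid cubes of side $b$. Their supports are disjoint, so $\|\sum_i\pm\varphi_i\|_{\cH^s}\lesssim b^{-s}$ for each fixed $s>0$. Thus (i) holds with $A\asymp b^\beta$. Below, $c_1>0$ is a small constant that may depend on $\tau$.

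\smallskip\noindent$\bullet$ {\bf Perturbing the density}. Take $k=d$ and $b\in\{1,2^{-I_\alpha}\}$. Let $\mu_\omega$ have density $1+a\sum_i\omega_i\varphi_i$ on $\Omega$, where $a=c_1(nb^d)^{-1/2}\le c_1b^\alpha$. For small $c_1$, we have $\mu_\omega\in\cP$ and the density is at least $1/2$. Neighbors have Kullback--Leibler divergence $O(a^2b^d)=O(c_1^2/n)$, so Pinsker's inequality gives (iii). Condition (ii) holds with $\gamma\asymp ab^d$. The resulting bound is of order $n^{-1/2}b^{\beta-d/2}$. The two choices of $b$ give the last and the first term of $R_n$.

\smallskip\noindent$\bullet$ {\bf Perturbing the support}. The middle term is negligible for $d=1$, so let $d\ge2$. Take $k=d-1$ and $1/b=\lceil n^{1/(d+1)}\rceil$. Write $x=(y,x_d)$, and regard each $\varphi_i$ as a function of $x$ that depends only on $y$. Fix $\eta>0$ with $1-\eta d\ge\max\{1/C,3/4\}$, and set
\[
h_\omega(y)=1-\eta(1+\|y\|_2^2)+c_1b^2\sum_i\omega_i\varphi_i(y).
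\]
For small $c_1$, this function is concave and takes values in $[1/2,1]$. Let $\mu_\omega$ be uniform on the convex body $\{x\in\Omega:x_d\le h_\omega(y)\}$. Its volume $V\in[1/C,1]$ does not depend on $\omega$, and $\mu_\omega\in\cP$.

Neighbors are at total variation distance $c_1b^{d+1}\|\varphi\|_{L_1}/V\le1/(2n)$, which gives (iii). Since $\mu_\omega(\varphi_i)=V^{-1}\int\varphi_ih_\omega\,dy$, condition (ii) holds with $\gamma=c_1b^{d+1}\|\varphi\|_{L_2}^2/V$. Hence $AQ\gamma\asymp b^{\beta+2}\asymp n^{-\frac{\beta+2}{d+1}}$.\qed

\section{Proof of statistical theory with unknown smoothness}\label{sec:proofadapt}

Let $I=I_\alpha$ and $\epsilon=\epsilon_I$. We first show that moving a fraction $\epsilon$ of the mass of $\mu$ is enough to fit the sample.

\begin{lemma}\label{lem:absorb}
With probability at least $1-2/n$, there is a distribution $\xi$ on $\Omega$ such that
\[
\|(1-\epsilon)\mu+\epsilon\xi-\hat\mu_n\|_{\cF_I^+}\lesssim n^{-1/2}.
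\]
\end{lemma}

\begin{proof}
Put $\Delta=\mu-\hat\mu_n$. Let $\cA_1$ be the union of the classes $2^{-jd/2}\cV_j(1)$ with $2^{jd}\le\log n$. Let $\cA_2=(\cF_I^+\setminus\cA_1)\cup\{0\}$. Since $2^{Id/2}\gtrsim\log n$, every member of $\cA_2$ is bounded by $c/\sqrt{\log n}$. Lemma~\ref{lem:sample}(b) and McDiarmid's inequality show that, with probability at least $1-1/n$,
\begin{equation}\label{eq:hi}
\|\Delta\|_{\cA_2}\lesssim n^{-1/2}.
\end{equation}

The span $E$ of $\cA_1$ has dimension $O(\log n)$. Give it the norm
\[
\|f\|_*=\sqrt{\operatorname{Var}_\mu(f)\log n/n}+\|f\|_\infty\log n/n.
\]
Its unit ball has a $1/2$-net of size at most $5^{\dim E}\le n^c$. The supremum of $|\Delta(f)|$ over the ball is at most twice the maximum over the net. Bernstein's inequality and a union bound therefore give, with probability at least $1-1/n$,
\begin{equation}\label{eq:lo}
|\Delta(f)|\lesssim\|f\|_*\qquad\text{for all }f\in E.
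\end{equation}

Suppose \eqref{eq:hi} and \eqref{eq:lo} hold, and let $f\in\operatorname{conv}\cF_I^+$. Write $f=f_1+f_2$, with $f_1\in E$, $\|f_1\|_\infty\lesssim1$ and $f_2\in\operatorname{conv}\cA_2$. Put $h=f-\min_\Omega f$. As $0\le h\lesssim1$, we have $\operatorname{Var}_\mu(f)\lesssim\mu(h)$. Hence $\operatorname{Var}_\mu(f_1)\lesssim\mu(h)+1/\log n$, and
\[
\Delta(f)\le c\sqrt{\frac{\mu(h)\log n}n}+\frac c{\sqrt n}\le\epsilon\mu(h)+\frac{c^2\log n}{4n\epsilon}+\frac c{\sqrt n}.
\]
Here $\log n/(n\epsilon)=2^{-Id/2}n^{-1/2}\log n\lesssim n^{-1/2}$. Minimizing over distributions $\xi$ on $\Omega$, we find
\[
\min_\xi\big\{(1-\epsilon)\mu(f)+\epsilon\xi(f)-\hat\mu_n(f)\big\}=\Delta(f)-\epsilon\mu(h)\lesssim n^{-1/2}.
\]
The expression in braces is affine and continuous in each of $f$ and $\xi$. The distributions on $\Omega$ form a weakly compact convex set. Sion's minimax theorem \cite{sion} thus lets us exchange $\sup_f$ and $\min_\xi$. The claim follows because $\cF_I^+$ is symmetric.
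\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Relation \eqref{eq:loss} also holds for $\cL_i^+$ and $\cF_i^+$, at every level $i$. On the event of Lemma~\ref{lem:absorb}, Theorem~\ref{thm:approx} with $\pi=\epsilon$ gives $\cL_I^+(\hat g_I)\le cn^{-1/2}$. This constant does not depend on $\alpha$, and we take it as $\lambda$. Then $\hat I\le I$, so $\cF_I\subset\cF_{\hat I}^+$. The selected parameter $\hat\theta\in\Theta_{\hat I}$ therefore satisfies
\[
\|\nu_{\hat\theta}-\mu\|_{\cF_I}\le\lambda n^{-1/2}+c/n+\|\hat\mu_n-\mu\|_{\cF_I}.
\]
By Lemmas~\ref{lem:nn}, \ref{lem:sample}(b) and~\ref{lem:power}, this event contributes $O(\bar R_n)$ to the risk. Its complement contributes at most $4/n$, since $d_{\cH^\beta}\le2$.
\end{proof}

\section{Conclusion and discussion}\label{sec:end}

For $\beta\ne d/2$, we have determined the minimax rate for H\"older densities on unknown convex supports. A ReLU GAN attains it from the unsmoothed sample, also for mixtures and when the smoothness is unknown. Three matters are left open.

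\smallskip\noindent{\bf The critical index}. At $\beta=d/2$ we place the minimax risk between $n^{-1/2}$ and $n^{-1/2}\log n$. We do not determine the power of the logarithm.

\smallskip\noindent{\bf Unrestricted architectures}. The proof uses the wiring of both networks and the constraints on their parameters. We do not know whether bounds on depth and size alone can give \eqref{eq:rate}.

\smallskip\noindent{\bf Computational concerns}. As in \cite{chen}, the guarantees concern near-global optimizers. The sets $\cD_j$ are exponentially large, and we give no efficient training algorithm. We have also not tracked how the constants depend on $d$.

\appendix

\section{Proof of Lemma~\ref{lem:poly}}\label{app:poly}

(a) If the support of $\phi_{j,l}$ meets $\cX$, let $T_l$ be the Taylor polynomial of $p$ of degree $\lfloor\alpha\rfloor$ at a point of the intersection. Otherwise let $T_l=0$. The coefficients of $T_l$ in the variable $2^jx-l$ are $O(1)$. Since $\cX$ is convex, Taylor's theorem gives $|\sum_l\phi_{j,l}T_l-p|\le c2^{-j\alpha}$ on $\cX$. Now subtract the constant $c2^{-j\alpha}$ and enlarge $c$.

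\smallskip
For (b) and (c), note that $\phi_{i,l'}$ is multilinear on each dyadic cube of level $j\ge i$. It therefore equals its interpolant:
\begin{equation}\label{eq:refine}
\phi_{i,l'}=\sum_l\phi_{i,l'}(2^{-j}l)\,\phi_{j,l}\qquad\text{on }\Omega.
\end{equation}

(b) Let $T_{j,l}$ be the Taylor polynomial of $f$ of degree $\lfloor\beta\rfloor$ at $2^{-j}l$. Then $F_j=\sum_l\phi_{j,l}T_{j,l}$ converges uniformly to $f$. Put $f_0=F_0\in\cV_0(c)$. For $j\ge1$, \eqref{eq:refine} gives
\[
f_j:=F_j-F_{j-1}=\sum_l\phi_{j,l}\sum_{l'}\phi_{j-1,l'}(2^{-j}l)\,(T_{j,l}-T_{j-1,l'}).
\]
In each nonzero term, both polynomials are within $c2^{-j\beta}$ of $f$ on a level-$j$ cube of $\Omega$ with vertex $2^{-j}l$. By equivalence of norms on polynomials of degree below $r$, their difference has coefficients $O(2^{-j\beta})$ in the variable $2^jx-l$.

\smallskip
(c) Multiply \eqref{eq:refine} by $(2^ix-l')^s$ and expand, using $2^ix-l'=2^{i-j}(2^jx-l)+(2^{i-j}l-l')$. The last bracket has entries in $[-1,1]$ whenever $\phi_{i,l'}(2^{-j}l)\ne0$. Since $\sum_{l'}\phi_{i,l'}(2^{-j}l)=1$, a member of $\cV_i(M)$ has level-$j$ coefficients $O(M)$.\qed

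\section{Proof of Lemma~\ref{lem:nn}}\label{app:nn}

\noindent$\bullet$ {\bf Discriminators and densities}. We first allow weights of size polynomial in $n$. ReLU networks compute clipping and minima exactly. If a polytope $P$ is given by the inequalities $\langle w_i,x\rangle\le b_i$ with unit vectors $w_i$, then
\[
(-\sd_P(x))_+=\big(\min_i\{b_i-\langle w_i,x\rangle\}\big)_+.
\]
The functions $G_k$, $\inn_D$ and $\out_D$ are clipped affine functions of this quantity. A binary tree of minima computes each of them with $O(\log n)$ layers and $O(N_I)$ parameters.

For any fixed $A$, a product of boundedly many numbers in $[-1,1]$ can be computed to accuracy $n^{-A}$ with $O(\log n)$ layers and parameters \cite[Proposition 3]{yarotsky}. Each $\psi_{j,l,s}$ is such a product of exactly computable factors, since clipping $2^jx_i-l_i$ to $[-1,1]$ does not change it.

Every $f\in\cF_I$ and every $a_\theta$ is built in a bounded number of stages from these operations and from linear combinations of $O(N_I)$ terms. For $\cT_j$ this count uses \eqref{eq:active}. All coefficients are polynomial in $n$, so errors are amplified by at most a fixed power of $n$. For large $A$ we therefore obtain uniform accuracy $\gamma=n^{-7}$, with depth $O(\log n)$ and size $O(N_I\log n)$. This gives $\tilde f$, and also a network $\tilde a$ with $\|\tilde a-a_\theta/\bar C\|_\infty\le\gamma$.

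\smallskip\noindent$\bullet$ {\bf Generating random inputs}. Let $T=\lceil14\bar C\log n\rceil$, $b=\lceil10\log_2n\rceil$ and $\Lambda(z)=2z_+-4(z-1/2)_+$. The $b$-fold iterate $\Lambda^b$ maps each dyadic interval of length $2^{-b}$ affinely onto $[0,1]$. So for uniform $z_1$, the dyadic intervals containing $z_1,\Lambda^b(z_1),\Lambda^{2b}(z_1),\dots$ are independent and uniformly distributed.

Arrange the first $1+(d+1)T$ of these numbers as $(U_0,X_1,U_1,\dots,X_T,U_T)$, with $X_t\in\Omega$. They can be coupled with independent uniform variables $(U_0',X_1',U_1',\dots)$ so that each coordinate differs by at most $n^{-10}$. Computing them takes depth $O(\log^2n)$ and size $O(\log^3n)$, with weights in $[-4,4]$.

\smallskip\noindent$\bullet$ {\bf Rejection sampling}. Let $y_1,\dots,y_M$ be the atoms of $e_1+e_2$, with cumulative masses $0=\kappa_0\le\dots\le\kappa_M$. The following procedure samples exactly from $\nu_\theta$. If $\kappa_{i-1}\le U_0'<\kappa_i$, return $y_i$. Otherwise, return the first $X_t'$ in an infinite sequence of trials with $U_t'<a_\theta(X_t')/\bar C$. The network imitates this by computing
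\[
b_i=\Big[\frac{\kappa_i-U_0}\gamma\Big]_0^1,\qquad s_t=\Big[\frac{\tilde a(X_t)-U_t}\gamma\Big]_0^1,\qquad o_t=\Big(s_t-b_M-\sum_{t'<t}s_{t'}\Big)_+,
\]
and, with coordinatewise operations,
\[
g_\theta(z)=\Big[\sum_{i=1}^M(b_i-b_{i-1})\,y_i+\sum_{t=1}^T\big(X_t-(1-o_t)\one\big)_+\Big]_0^1.
\]

Consider the event that $|U_0'-\kappa_i|>3\gamma$ for all $i$, that $|U_t'-a_\theta(X_t')/\bar C|>3\gamma$ for all $t\le T$, and that one of the first $T$ exact trials succeeds. Since $\int a_\theta\ge1/2$ and $M\lesssim n$, its complement has probability at most
\[
6\gamma(M+1+T)+\big(1-1/(2\bar C)\big)^T\lesssim n^{-6}.
\]
The function $a_\theta$ is $O(n^2)$-Lipschitz. So $\tilde a(X_t)-U_t$ is within $2\gamma$ of $a_\theta(X_t')/\bar C-U_t'$. On the event above, all $b_i$ and $s_t$ therefore equal the corresponding exact indicators, and the two outputs differ by at most $n^{-10}$ in each coordinate. Thus $W_1((g_\theta)_\sharp\rho,\nu_\theta)\le cn^{-6}\le n^{-5}$. This part of the network uses $T$ parallel copies of $\tilde a$, so it has depth $O(\log n)$ and size $O(N_I\log^2n)$.

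\smallskip\noindent$\bullet$ {\bf Bounding the weights}. The discriminators and the sampling part have depth $L_0=O(\log n)$ and parameters bounded by $2^k$, with $k=O(\log n)$. Divide each weight matrix by $2^k$, and divide the bias of layer $i$ by $2^{ki}$. By homogeneity of the ReLU, this divides the output by $2^{kL_0}$. Restore it with $kL_0$ doubling layers of constant width. All parameters now lie in $[-4,4]$, the depth is $O(\log^2n)$, and the size is $O(N_I\log^2n)$.\qed

\end{document}
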